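# The Self-Sustainability Threshold of Peer-to-Peer Swarms with Random Useful Block Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A swarm is self-sustaining when its peers, without the publisher, hold every block of the file. The standard estimate of the popularity needed for this assumes that peers hold independent sets of blocks, although they obtain blocks by copying from one another. In this paper we remove that assumption, together with the assumption that downloads proceed smoothly. We consider the Markov model of Hajek and Zhu in steady state, with Poisson arrivals, random contacts, random useful block selection and immediate departures. Let $B$ be the number of blocks and $c$ the mean number of arrivals in the time a peer needs to upload $B$ blocks. We let $B,c\to\infty$ with $c=B^{o(1)}$, keeping the ratio of publisher to peer capacity fixed. We prove that self-sustainability has a sharp threshold at $c=(\log B)/\theta$, below which $Be^{-(\theta+o(1))c}$ blocks are missing. The constant $\theta$ is given by a variational problem, does not depend on the publisher's capacity, and lies in $[1/36,\,49/288]$. Independence predicts $\theta=1$, and so underestimates the threshold by a factor of more than 5.8. This happens even though, as we also prove, the peers' block sets differ from independent ones in only $o(B)$ blocks each.

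## 1. Introduction

Peer-to-peer swarming lets a publisher pass most of the work of distributing a file to the users who want it. The publisher remains indispensable, however, whenever some block is held by no user. Menasché et al. [1] introduced *self-sustainability*, the steady-state probability that there is no such block. They asked how it depends on the popularity of the file, the capacity of the peers and the number of blocks.

Their answer rests on two assumptions. The first is that every peer downloads at its nominal rate. The second is that different peers hold uniform and independent sets of blocks. They note that the second cannot be literally true, and they support both by simulation. There is reason for caution: self-sustainability is decided by the rarest of many blocks, and a block that has become rare is harder to obtain.

The main contribution of this paper is an answer to the question of [1] that uses neither assumption. We work in the random-contact model of Hajek and Zhu [2], where upload capacity is limited and every block must be copied from someone who has it. Let $\lambda$ be the arrival rate, $\mu$ the capacity of a peer, $B$ the number of blocks and $c=\lambda B/\mu$. Let $B,c\to\infty$ with $c=B^{o(1)}$, and let the publisher's capacity be any fixed positive multiple of $\mu$. We show that self-sustainability jumps from 0 to 1 at

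$$c=\frac{\log B}{\theta},\qquad 5.8<\frac1\theta\le 36,$$

and we identify $\theta$ exactly, as the least cost of driving a block to extinction. Under independence the jump is at $c=\log B$. We also show that both assumptions of [1] are correct to first order in this regime. The discrepancy comes from a vanishing fraction of the blocks.

The paper is organized as follows. We give background in §2 and the model in §3. In §4 we describe the steady state, and in §5 we determine the threshold. In §6 we evaluate the estimate based on independence. Limitations are discussed in §7, related work in §8, and §9 concludes. The longer proofs are in the appendices.

## 2. Swarming Systems Primer

A file is divided into *blocks*. A *publisher* holds all of them and is always online. *Peers* arrive with nothing, download from the publisher and from each other, and upload what they already have. The set of blocks held by a peer is its *signature*.

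A protocol must say whom a peer contacts and which block is transferred. Under *random contacts* the partner is chosen uniformly. Under *random useful block selection* the block is chosen uniformly among those that the sender has and the receiver lacks. This pair of rules is a standard baseline in the analysis of swarms [2, 3, 4]. BitTorrent instead prefers blocks that are rare among a peer's neighbors [5].

## 3. Model

### 3.1 User and Block Dynamics

Peers arrive in a Poisson process of rate $\lambda$. At rate $\mu$, each peer contacts a peer chosen uniformly among the $n$ present, possibly itself. It uploads a random useful block if there is one. The publisher does the same at rate $u\mu$. A peer leaves as soon as it has all $B$ blocks. This Markov chain is positive recurrent, with finite mean population, when $\lambda<u\mu$ [2, Proposition II.1].

We measure time in units of $B/\mu$, so that peers arrive at rate $c=\lambda B/\mu$. We call $c$ the *coverage*. In the notation of Table 1, a peer $j$ that lacks block $b$ obtains it at rate

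$$\Lambda_{jb}=\frac1n\Big(\frac{u}{r_j}+\sum_{i:\,b\in S_i}\frac1{q_{ij}}\Big).\tag{1}$$

| symbol | meaning |
|---|---|
| $s_j$, $x_j=t-s_j$ | arrival time and age of peer $j$ |
| $S_j$ | signature of peer $j$ |
| $p_j=\lvert S_j\rvert/B$, $r_j=1-p_j$ | fractions of the file that $j$ holds and lacks |
| $q_{ij}=\lvert S_i\setminus S_j\rvert/B$ | fraction of the file that $i$ can offer to $j$ |
| $k_b$ | number of peers holding block $b$ |
| $M$ | number of blocks with $k_b=0$ |

*Table 1. Notation. The publisher is not counted as a peer.*

### 3.2 Self-Sustainability

**Definition 3.1** ([1])**.** The self-sustainability of the swarm is the steady-state probability $A=P(M=0)$.

All our limits are taken in the regime

$$u>0\text{ fixed},\qquad B\to\infty,\qquad c\to\infty,\qquad \log c=o(\log B).\tag{2}$$

The stability condition $c<uB$ then holds for large $B$. We write w.h.p. for "with probability tending to one". Logarithms are natural, and $C$ denotes constants that depend at most on $u$.

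## 4. The Swarm in Steady State

Our first result says that the assumptions of [1] describe the bulk of the swarm correctly.

**Theorem 4.1 (Smooth Downloads and Nearly Independent Signatures).** *In steady state, under (2), the following hold.*

*(a) W.h.p., $n=(1+o(1))c$, and every peer present satisfies $|p_j-x_j|\le C(\log c)/c$.*

*(b) The swarm can be coupled with sets $S_j^*$ such that, w.h.p., $|S_j\triangle S_j^*|=o(B)$ uniformly over the peers present. Given the arrival times, the events $\{b\in S_j^*\}$ are independent and have probabilities $\min(x_j,1)$.*

The proof is in Appendices A–C and has three steps. First, a peer downloads at nearly full speed if the blocks it lacks have many copies. Second, most blocks do have many copies, because every departing peer held most blocks for some time. Third, a lower bound on the replication of the blocks forces signatures to overlap. This reduces the $q_{ij}$ in (1) and improves the lower bound, until no room is left for imbalance.

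## 5. Model Analysis

We define the exponent $\theta$ in §5.1, state the threshold in §5.2 and bound $\theta$ in §5.3.

### 5.1 The Cost of Losing a Block

We begin informally. By Theorem 4.1, $q_{ij}\approx x_i(1-x_j)$. Suppose that a fraction $h(x)$ of the peers of age $x$ hold a tagged block. By (1), a peer of age $x$ that lacks the block obtains it at rate about $F/(1-x)$, where $F=\int_0^1h(y)\,dy/y$. We call $F$ the *force* of the block.

A constant force $a$ produces the profile $1-(1-x)^a$, whose force is

$$H(a)=\int_0^1\frac{1-(1-x)^a}{x}\,dx .$$

The function $H$ is increasing and strictly concave, with $H(0)=0$, $H(1)=1$, $H'(0)=\pi^2/6$ and $H'(1)=\pi^2/6-1<2/3$. A typical block therefore has force 1, and a rare block tends to recover. A block is lost when, for a while, it is copied less often than its force prescribes.

To price such a deviation, let

$$L(a,b)=\begin{cases}a\log(a/b)-a+b,&0\le a<b,\\0,&a\ge b.\end{cases}$$

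We will use the inequalities

$$0\le L(a,b)\le b,\qquad L(a,b')\le L(a,b)+(b'-b)^+.\tag{3}$$

**Definition 5.1.** A *plan* is a Borel function $z:[0,T]\times[0,1]\to[0,1]$, with $T<\infty$. Its profile $h$ is the solution, along the lines $t-x=s$, of

$$(\partial_t+\partial_x)h=\frac{z\,(1-h)}{1-x},\qquad h(0,x)=x,\qquad h(t,0)=0 .$$

Its force and its cost are

$$F(t)=\int_0^1\frac{h(t,x)}x\,dx,\qquad I=\int_0^T\!\!\int_0^1L\big(z(t,x),F(t)\big)\,\frac{1-h(t,x)}{1-x}\,dx\,dt .$$

The *loss exponent* is $\theta=\inf\{I:F(T)=0\}$.

The line $t-x=s$ represents the peers that arrive at time $s$. Every plan has $h\le x$ and $F\le1$, so setting $z=1$ never costs anything.

**Lemma 5.1.** *If a plan of cost $I$ has $F(T)\le\eta\le1/2$, then $\theta\le I+4\eta\log(1/\eta)$.*

*Proof.* Extend the plan to time $T+1$. Put $z=1$ where $t-x\le T$ and $x>1-\eta$, and put $z=0$ elsewhere. Then $F\le2\eta$ on $[T,T+1]$ and $F(T+1)=0$. By (3), the ages up to $1-\eta$ add at most $2\eta\log(1/\eta)$ to the cost. The region where $x>1-\eta$ and $t-x>T$ adds at most $2\eta^2$. ∎

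### 5.2 Minimum Popularity to Attain Self-Sustainability

**Theorem 5.1 (Sharp Threshold).** *In steady state, under (2), for every $\varepsilon>0$, w.h.p.*

$$\big\lfloor Be^{-(\theta+\varepsilon)c}\big\rfloor\le M\le Be^{-(\theta-\varepsilon)c}.\tag{4}$$

*In particular, $A\to1$ if $\liminf c/\log B>1/\theta$, and $A\to0$ if $\limsup c/\log B<1/\theta$.*

The upper bound is proved in Appendix D and the lower bound in Appendix E. In the original units, the critical arrival rate is $\mu\log B/(\theta B)$, whatever the value of $u$.

### 5.3 Bounds on the Loss Exponent

**Theorem 5.2.** $\ 1/36\le\theta\le49/288$.

*Proof.* For a plan, let $J(t)$ be the inner integral in its cost, and let $W(t)=\int_0^1h\log(1/x)\,dx$. Then $W(0)=1/4$ and, for almost every $t$,

$$W'=\int_0^1\frac{z\,(1-h)\log(1/x)}{1-x}\,dx-F.\tag{5}$$

*Lower bound.* Put $D=1/4-W=\int_0^1(x-h)\log(1/x)\,dx\ge0$. For $0<y\le1$ we have $L(z,F)\ge z\log y+F(1-y)$. Take $y=x^\gamma$ with $\gamma\ge0$, and use (5) and $(1-h)/(1-x)\ge1+(x-h)$. This gives

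$$J\ge\gamma D'+F\Big(\int_0^1(1-x^\gamma)(1+x-h)\,dx-\gamma\Big).$$

Now $\int_0^1(1-x^\gamma)\,dx\ge\gamma-\gamma^2$. Also $1-x^\gamma\ge\gamma\log(1/x)-\tfrac12\gamma^2\log^2x$, and $\int_0^1x\log^2x\,dx=1/4$. Hence

$$J\ge\gamma D'+F\gamma\,(D-9\gamma/8).$$

At each time take $\gamma=8D/9$. If $F(T)=0$ then $D(T)=1/4$, so $I\ge\frac49D(T)^2=1/36$.

*Upper bound.* We use $z(t,x)=xF(t)$ for all $t\ge0$. Such a function exists. Indeed, the map that sends a function $G$ with values in $[0,1]$ to the force of $z=xG(t)$ is increasing and preserves increasing limits. Its iterates starting from 0 therefore converge to a fixed point.

Let $P(t)=\int_0^1h\,dx$. Since $L(xF,F)=F\,(1-x+x\log x)$, equation (5) gives $J+W'=-FP$. The cost up to time $T$ is thus

$$\frac14-W(T)-\int_0^TFP\,dt .$$

It follows that $\int_0^\infty FP\,dt\le1/4$. From $h\le x$ we get $P\ge F^2/2$, so $\liminf_{t\to\infty}F(t)=0$. Lemma 5.1 now gives $\theta\le1/4-\int_0^1FP\,dt$. Finally, $h(t,x)\ge(x-t)^+$, so

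$$\int_0^1FP\,dt\ge\int_0^1(1-t+t\log t)\,\frac{(1-t)^2}2\,dt=\frac{23}{288}.\qquad∎$$

## 6. Evaluation

We now compare Theorem 5.1 with the model of [1], again with immediate departures. In that model the population is Poisson with mean $c$, each $Bp_j$ is uniform on $\{0,\dots,B-1\}$, and signatures are uniform and independent given their sizes.

Given the sizes, a block is missing with probability $\prod_j(1-p_j)$. By the law of large numbers this is $e^{-(1+o(1))c}$ w.h.p. The events that different blocks are missing are negatively correlated given the sizes. The Markov and Chebyshev inequalities then give (4) with $\theta$ replaced by 1.

| | independent signatures | copied signatures |
|---|---|---|
| critical coverage | $\log B$ | $(\log B)/\theta>5.8\log B$ |
| critical number of blocks at coverage $c$ | $e^{(1+o(1))c}$ | $e^{(\theta+o(1))c}$ |
| missing blocks at $c=2\log B$, w.h.p. | none | more than $B^{0.65}$ |

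*Table 2. The two models under (2).*

The last row concerns the dimensioning formula of [1], which recommends $c\approx2\log(B/(1-A^\star))$ for a target $A^\star$. That coverage is sufficient under independence. Under random useful selection, for any fixed target, it gives a self-sustainability that tends to zero.

## 7. Discussion

**Block selection.** Our theorems concern random useful selection. The simulations in [1] use rarest first and at most 200 blocks, and we do not contradict them. We show that near independence of the signatures, even in the strong form of Theorem 4.1, does not justify the estimate based on independence.

**Range of popularity.** The condition $c=B^{o(1)}$ includes the threshold with much room to spare. Some upper bound on $c$ is needed, because the chain is transient when $c>uB$ [2]. We do not treat the range in between.

**Publisher capacity.** The threshold is the same for every fixed $u$, but the speed of convergence may depend on $u$. We give no error bounds for finite $B$.

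**Value of the exponent.** Definition 5.1 determines $\theta$, but we have no closed form for it.

## 8. Related Work

*Availability in swarms.* The metric and the question are from [1]. Uniform and independent signatures were also used by Qiu and Srikant [6] to estimate the effectiveness of sharing. Availability has been studied at the level of whole files in [7], and through differential equations for block diversity in [8]. We know of no earlier determination of the threshold in a model where signatures arise from copying.

*Random-contact models.* Massoulié and Vojnović [3] studied a fluid limit in which peers arrive with one block. They showed that the sojourn time at its equilibrium is asymptotically optimal for large files. This is the closest antecedent of Theorem 4.1(a), which concerns the stationary law of the stochastic system. Stability and throughput are studied in [2, 4, 9, 10]. These results do not determine whether a stable swarm holds the whole file.

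*Epidemics and large deviations.* The construction in Appendix A is Sellke's [11]. The exponent $\theta$ is a quasi-potential in the sense of Freidlin and Wentzell [12], and Appendix D follows their scheme of isolating the last excursion from equilibrium. The entropy inequality used there is due to Csiszár [13]. Extinction exponents of epidemics are studied in [14, 15], among others. There the transmission rates are given in advance. Here $B$ epidemics compete for the same links and jointly determine both the rates and the lifetimes of the hosts.

## 9. Conclusion

For large files with $c=B^{o(1)}$, a swarm with random contacts and random useful selection becomes self-sustaining at coverage $(\log B)/\theta$. Downloads are smooth and signatures are nearly independent long before that point. Self-sustainability comes later because it is governed by the few blocks whose scarcity has reinforced itself.

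## Appendix A. Construction and Conventions

Start the chain from its stationary law at time $-c^3$, and call $[-c^3,c^3]$ the *window*. Give each pair $(j,b)$ an independent exponential *threshold* $E_{jb}$ of mean one. Peer $j$ obtains $b$ when the integral of $\Lambda_{jb}$, taken from its arrival or from the start of the window, reaches $E_{jb}$. By lack of memory this constructs the chain. The variables $\xi_{jb}=1-e^{-E_{jb}}$ are uniform on $[0,1]$.

A statement holds *throughout* if, for every fixed $a<1$, w.h.p. it holds at all times $|t|\le ac^3$, uniformly over the peers and blocks concerned. In proving such a statement we may therefore apply earlier ones at times up to $o(c^3)$ before $t$.

Call a block $b$ *regular* if, for every interval $J$ of length at most 1 in the window and every $w\in[0,1]$,

$$\big|\#\{j:s_j\in J,\ \xi_{jb}\le w\}-c|J|w\big|\le c^{3/4}.$$

Chernoff bounds and a union bound over a grid give the following facts.

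- **(A1)** W.h.p., every interval of length $y\le1$ in the window contains $cy\pm c^{3/4}$ arrivals, and at most $C(cy+\log c)$ arrivals.
- **(A2)** Each block is regular with probability at least $1-\exp(-c^{1/3})$. Hence w.h.p. at most $c^{-11}B$ blocks are irregular.
- **(A3)** W.h.p., $\#\{b:\xi_{ib}\le w,\ \xi_{jb}\le w'\}=Bww'\pm B^{2/3}$ for all distinct peers $i,j$ arriving in the window and all $w,w'\in[0,1]$.

## Appendix B. Downloads Are Smooth

Let $m_j=\#\{i:S_i\not\subseteq S_j\}$. Peer $j$ downloads at rate $Bv_j$, where $v_j=(u+m_j)/n\le1+u$. Put $\kappa=u/(1+u)$.

**Lemma B.1.** *In steady state, $P(n>c^3)\to0$.*

*Proof.* Let $K=100/\kappa$ and

$$Z=\sum_j(1+r_j)+\frac{Kc}{B}\cdot\frac1n\sum_j\log\frac{u+n}{u+m_j},$$

with $Z=0$ when $n=0$. Each logarithm lies in $[0,\log(1+n/u)]$. An arrival or a departure increases their average by at most $C$. For large $B$, an arrival therefore increases $Z$ by at most 3, and a departure decreases it by at least $1/2$.

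Let $e_j$ be the number of other peers with signature $S_j$. A download by $j$ that is not its last increases $m_i$ by one for each of these peers, and decreases no $m_i$ with $i\ne j$. It thus changes $Z$ by at most

$$-\frac1B+\frac{Kc}{Bn}\Big(\log(1+n/u)-\frac{e_j}{u+m_j+1}\Big).\tag{6}$$

Suppose that $n\ge c^2$. Then every download by $j$, including its last, decreases $Z$ by at least

$$y_j=\frac1{2B}+\frac{Kc\,e_j}{Bn(u+m_j+1)}\le\frac12 .$$

Each unordered pair of peers contributes at least 2 to $\sum_j(2m_j+e_j)$. Hence

$$\sum_jBv_jy_j\ge\sum_j\Big(\frac{m_j}{2n}+\frac{100c\,e_j}{n^2}\Big)\ge\frac{100c}{n^2}\sum_j(2m_j+e_j)\ge50c .$$

The drift of $e^Z$ is then at most $\big((e^3-1)c-25c\big)e^Z\le-ce^Z$.

If $n<c^2$, then $Z\le2c^2+1$, expression (6) is at most $Kc/(uB)$, and downloads occur at rate at most $B(u+n)$. The drift of $e^Z$ is then at most $e^{4c^2}$.

The Foster–Lyapunov moment bound says that if a nonnegative function has drift at most $g-f$, with $f,g\ge0$, then $E f\le E g$ in steady state. It gives $E[e^Z;\,n\ge c^2]\le e^{4c^2}$. Since $Z\ge n$, the lemma follows. ∎

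Thus w.h.p. at most $4c^3$ peers appear in the window. Divide the window into *slots* of length $\Delta=B^{-1/2}$, and call a slot *quiet* if nobody arrives or leaves in it. The *speed* $D_j$ of $j$ in a slot is the increase of $p_j$ divided by $\Delta$. Let

$$\alpha_j=ur_j+\sum_iq_{ij}=ur_j+\frac1B\sum_{b\notin S_j}k_b .$$

**Lemma B.2.** *W.h.p. the following hold for all peers, up to errors of at most $B^{-1/7}$. In every slot, $D_j$ equals the average of $v_j$, taken as zero while $j$ is absent. In every quiet slot, with the right sides evaluated at its start,*

$$D_j\ge\frac{n-1}n\cdot\frac{\alpha_j}{1+\alpha_j},\tag{7}$$

$$D_j\ge\frac\kappa n\,\#\{i\ne j:r_i\le r_j\}\qquad\text{if }r_j\ge B^{-1/10}.\tag{8}$$

*Proof.* Fix a slot and a peer $j$. Call a transfer *fresh* if its block was not in $S_j$ at the start of the slot and has not been transferred to anyone earlier in the slot.

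Consider the processes that count the transfers on each link and the fresh transfers to each peer. Each has intensity at most $(1+u)B$. By the exponential martingale inequality and a union bound, w.h.p. all of them, for all slots and all $j$, stay within $B^{1/3}$ of their compensators. This proves the first claim. It also bounds the number of transfers in any slot by some $N=B^{1/2+o(1)}$.

Now let the slot be quiet. Let $R\ge B^{-1/10}$, and let $G$ be a set of peers $i\ne j$ with $r_i\le R$. For $i\in G$, let $t_i\Delta$ be the supremum of the elapsed times in the slot at which $S_i\subseteq S_j$, with $t_i=0$ if there is none. After that time, $i$ uploads to $j$ at rate $B/n$. So

$$D_j\ge\frac1n\sum_{i\in G}(1-t_i)-B^{-1/6+o(1)}.$$

Before that time, $i$ holds at most $N$ blocks outside the initial $S_j$. Each peer $k$ therefore offers $i$ at least $Bq_{kj}-2N$ blocks whose transfer would be fresh, each at rate at least $1/(nR)$. The publisher offers at least $Br_j-2N$ such blocks, each at rate at least $u/(nR)$. The blocks of these fresh transfers are distinct, and $j$ downloads all of them within the slot. So

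$$D_j\ge\frac{\alpha_j}{nR}\sum_{i\in G}t_i-B^{-1/6+o(1)}.$$

A convex combination of the two bounds gives $D_j\ge\frac{|G|}n\frac{\alpha_j}{R+\alpha_j}-B^{-1/7}$. Take $R=1$ for (7) and $R=r_j$ for (8). ∎

Over the whole window, these errors and the slots that are not quiet affect a peer's progress by at most $B^{-1/8}$. This is smaller than every power of $1/c$, and we omit it below.

**Lemma B.3.** *Throughout, speeds are at most $1+C/c$, $n=(1+o(1))c$, and $p_j=\min(x_j,1)+o(1)$.*

*Proof.* Speeds are at most $1+u$, so $n\ge c/C$ by (A1). Since $v_j\le1+u/n$, speeds are at most $1+C/c$, and so $n\ge(1-o(1))c$.

*Step 1: $n=O(c)$.* Speeds are at least $u/n$, so a peer with $r_j<B^{-1/10}$ leaves within time $o(1)$. Let $G$ be a set of peers that are present during an interval $J$ of fixed length, each progressing by at most $y$ in it. Summing (8) over $G$ gives

$$|G|\le2+\frac{3y\max_Jn}{\kappa|J|}.\tag{9}$$

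With $y=1$ and $|J|=6/\kappa$, this yields $n(t)\le Cc+\frac12\max_{[t-6/\kappa,\,t]}n$. Iterating $O(\log c)$ times, we find $n\le C_0c$ throughout, for a constant $C_0$.

*Step 2: most blocks have many copies.* We claim that for each $\varepsilon\in(0,1)$ there is $\eta>0$ such that, throughout, at most $2\varepsilon B$ blocks have $k_b<\eta c$.

Let $b$ be regular, with $k_b(t)<\eta c$. Put $J_l=[t-\frac{l+1}4,t-\frac l4]$ and $X_l=c^{-1}\int_{J_l}k_b\le C_0/4$. By (1), $\Lambda_{jb}\ge k_b/(C_0c)$. A peer that arrives in $J_{l+1}$ and has $E_{jb}\le X_l/C_0$ therefore holds $b$ on all of $J_{l-1}$. By regularity,

$$k_b/c\ge X_l/(8C_0)-o(1)\quad\text{on }J_{l-1}.$$

Hence $X_0\le8C_0\eta+o(1)$ and $X_l\le32C_0X_{l-1}+o(1)$. With $K=C_0+2$ we obtain $\int_{t-K}^tk_b\le C\eta c$.

On the other hand, at least $c$ peers both arrive and leave in $[t-K,t]$. Each of them lacks at most $\varepsilon B/2$ blocks during its last $\varepsilon/3$ time units. So the average of $\int_{t-K}^tk_b$ over any set of at least $\varepsilon B$ blocks is at least $\varepsilon c/6$. For small $\eta$, the claim follows from this and (A2).

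*Step 3.* If $r_j\ge3\varepsilon$, then $\alpha_j\ge\varepsilon\eta c\to\infty$, and (7) gives speed $1-o(1)$. As $\varepsilon$ is arbitrary, $p_j=\min(x_j,1)+o(1)$. The peers older than $1+\varepsilon$ have progressed by $o(1)$ in the last $\varepsilon$ time units. By (9) there are $o(c)$ of them, so $n=(1+o(1))c$. ∎

## Appendix C. Proof of Theorem 4.1

Let $\delta_0=10^{-4}$. We first show that a block recovers from any state.

**Lemma C.1.** *There is $\eta_0\in(0,1)$ with the following property. For each block $b$ and time $\sigma$ there is an event $\mathcal R_b(\sigma)$, determined by the pairs $(s_j,E_{jb})$ with $s_j\in[\sigma,\sigma+2c]$, of probability at least $1-2\exp(-c^{1/3})$. Throughout, if $\mathcal R_b(\sigma)$ occurs and $t\in[\sigma+c,\sigma+2c]$, then at least $\eta_0c$ peers of age at most $1-\delta_0$ hold $b$ at time $t$.*

*Proof.* We define an auxiliary process on the peers that arrive after $\sigma$, each being discarded at age $1-\delta_0$. Using the threshold $E_{jb}$, peer $j$ becomes *active* at rate

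$$\frac{1-\delta_0}c\Big(u+\sum_{i\text{ active}}K(x_i,x_j)\Big),\qquad K(x,y)=\begin{cases}4,&x\le1/4,\\1/(1-y),&x>1/4.\end{cases}$$

We have $q_{ij}\le\min(p_i,r_j)$. By Lemma B.3, this rate is at most $\Lambda_{jb}$ as long as all active peers hold $b$. By induction over the activations, they always do.

Condition on the arrivals, and suppose that every subinterval of $[\sigma,\sigma+2c]$ of length $y\le1$ contains $cy\pm c^{3/4}$ of them. This fails with probability at most $\exp(-c^{1/3})$. Let

$$g(x)=(1-\delta_0-x)^++\tfrac12\big(\tfrac14-x\big)^+,\qquad Y=\sum_{i\text{ active}}g(x_i).$$

For $x>1/4$ we have $\int K(x,y)g(y)\,dy\ge1-\delta_0-\delta_0\log(1/\delta_0)+1/64$. For $x\le1/4$ the integral is at least 2. In both cases

$$(1-\delta_0)\int_0^1K(x,y)g(y)\,dy\ge|g'(x)|+0.01.\tag{10}$$

Choose small absolute constants $\gamma$ and $\eta_1$, and let $t\ge\sigma+1$. Suppose first that at most $\eta_1c$ peers are active. We have $Kg\le5$ and $1-e^{-\gamma g}\ge(1-2\gamma)\gamma g$. By (10), the activations caused by each active peer then outweigh its aging, and the drift of $e^{-\gamma Y}$ is at most $-(\gamma u/4)e^{-\gamma Y}$. If more peers are active, then $Y\ge\eta_1^2c/5$ and the drift is at most $Cc\,e^{-\gamma Y}$. Therefore

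$$Ee^{-\gamma Y(t)}\le e^{-\gamma u(t-\sigma-1)/4}+Cc\,e^{-\gamma\eta_1^2c/5}.$$

So for some $\eta_0>0$, the probability that $Y(t)<4\eta_0c$ is exponentially small in $c$, uniformly over $t\in[\sigma+c,\sigma+2c]$. Since $Y$ decreases at rate at most $2c$, a union bound over a grid gives $Y\ge2\eta_0c$ on this whole interval, except with exponentially small probability. Let $\mathcal R_b(\sigma)$ be this event. As $g\le2$, the lemma follows. ∎

Call $b$ *good* if it is regular and $\mathcal R_b(\sigma)$ occurs for every multiple $\sigma$ of $c$ in the window. W.h.p. all but $c^{-10}B$ blocks are good. Throughout, good blocks have $k_b\ge\eta_0c$.

**Proof of part (a).** If $r_j\ge c^{-9}$, then most of the blocks that $j$ lacks are good. Hence $m_j\ge\eta_0c$ and $\alpha_j\ge\eta_0cr_j/2$. By Lemma B.2, the speed of $j$ is at least $\max\big(\eta_0/2,\ 1-C/(cr_j)\big)$. Its reciprocal is therefore at most $1+C_1\min(1,1/(cr_j))$, for a constant $C_1$. If $r_j<c^{-9}$, the publisher alone completes the download within time $c^{-7}$.

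Define the *deadline* of $j$ by

$$d_j(t)=t+\varphi(r_j(t)),\qquad\varphi(r)=\int_0^r\Big(1+C_1\min\big(1,\tfrac1{cy}\big)\Big)dy .$$

Then $\varphi'\le C$ and $r\le\varphi(r)\le r+C(\log c)/c$. The speed bounds show that, throughout,

$$d_j(t')\le d_j(t)+c^{-5}\quad\text{whenever }t\le t'\text{ and }j\text{ is present at both times}.\tag{11}$$

Taking $t=s_j$ gives $p_j\ge x_j-C(\log c)/c$. With the upper bound on speeds, we get, throughout,

$$|p_j-x_j|\le C(\log c)/c.\tag{12}$$

Together with Lemma B.3, this proves (a). ∎

**Proof of part (b).** For $0<\rho<1$, let $\mathcal P(\rho)$ be the statement that, throughout, each peer $j$ holds every good block with $\xi_{jb}\le\rho x_j$. Good blocks have $\Lambda_{jb}\ge k_b/n\ge\eta_0/2$, so $\mathcal P(\eta_0/4)$ holds. We show how to increase $\rho$.

Assume $\mathcal P(\rho)$. For each peer present, let $f_i(b)=\mathbf 1\{\xi_{ib}\le\rho x_i\}-\rho x_i$. Use the inner product $\langle f,g\rangle=B^{-1}\sum_bf(b)g(b)$. By (A3), the Gram matrix of the $f_i$ has off-diagonal entries $O(B^{-1/3})$, so its norm is at most 2. Hence $\sum_i\langle f_i,\mathbf 1_{S_j}\rangle^2\le2$ for every $j$. It follows that, for each $j$, all but $2\sqrt c$ peers $i$ satisfy

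$$q_{ij}=p_i-|S_i\cap S_j|/B\le x_i(1-\rho x_j)+o(1).$$

Suppose that each peer $i$ holds every good block with $\xi_{ib}\le w(x_i)-o(1)$, where $w$ is continuous and $w(x)/x$ is bounded. In (1), discard the exceptional peers and those of age below an arbitrarily small constant. Regularity then gives, for every good $b\notin S_j$,

$$\Lambda_{jb}\ge\frac1{1-\rho x_j}\int_0^1\frac{w(x)}x\,dx-o(1).\tag{13}$$

With $w(x)=\rho x$, the right side is $\rho/(1-\rho x_j)-o(1)$. Old peers do better. We have $k_b\ge(\rho/2-o(1))c$ and $q_{ij}\le r_j$. So if $x_j\ge y_\rho:=1-(1-\rho)/4$, then $\Lambda_{jb}\ge2\rho/(1-\rho)-o(1)$. Integrating these rates, we may use (13) again with

$$w(x)=1-\exp\Big(-\int_0^x\frac{\rho\,(1+\mathbf 1\{y>y_\rho\})}{1-\rho y}\,dy\Big).$$

This function equals $\rho x$ up to $y_\rho$ and exceeds it afterwards. So $\rho_1=\int_0^1w(x)\,dx/x$ is larger than $\rho$, and it is continuous in $\rho$.

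Put $\rho_2=(\rho+\rho_1)/2$ and $\rho'=\rho_2/(1-\rho+\rho_2)$. Then $\rho<\rho'<1$, and $\rho'/(1-\rho'y)\le\rho_2/(1-\rho y)$ on $[0,1]$. By (13), $\Lambda_{jb}\ge\rho'/(1-\rho'x_j)$ for large $B$. Integrating gives $\mathcal P(\rho')$.

The map $\rho\mapsto\rho'$ is continuous and has no fixed point in $(0,1)$, so its iterates increase to 1. Thus $\mathcal P(\rho)$ holds for every $\rho<1$. Let $S_j^*=\{b:\xi_{jb}\le x_j\}$. By (12) and (A3), $|S_j\triangle S_j^*|\le(2(1-\rho)+o(1))B$ for every $\rho<1$, which proves (b). ∎

By (A3) we have also proved that, throughout,

$$q_{ij}=x_i(1-x_j)+o(1)\qquad\text{for all }i\ne j.\tag{14}$$

## Appendix D. Proof of the Upper Bound in Theorem 5.1

We choose a small $\eta<\min(\eta_0,1/4)$, then constants $\delta_1,K,\gamma,T$ that depend only on $\eta$, and last a small $\delta\le\delta_1$ with $1/\delta$ an integer. Fix a block $b$ and put

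$$w_\delta(x)=\frac{\mathbf 1\{0\le x\le1-\delta\}}{x+\delta},\qquad\Phi(t)=\frac1c\sum_{i:\,b\in S_i}w_\delta(x_i),\qquad\zeta=\frac{\delta^2}2 .$$

We work on the event that (A1), (14) and the conclusions of Lemmas B.3 and C.1 hold for $|t|\le3c^2$. This event does not depend on $b$, and its probability tends to one. On it, for large $B$,

$$\Lambda_{jb}\ge\frac{\Phi}{1-x_j}\quad\text{if }x_j\le1-\delta,\qquad\qquad\Phi(t')\ge\Phi(t)-\delta\quad\text{if }t\le t'\le t+\zeta.\tag{15}$$

The first inequality follows from (14). The second holds because aging reduces $\Phi$ by at most $\int_0^\zeta w_\delta+o(1)\le\delta/2+o(1)$.

**Step 1: the force does not linger.** Call an integer $\sigma$ *high* if $\Phi\ge1-\eta$ on $[\sigma-1,\sigma]$. Since $H(a)>a$ on $(0,1)$, there are $\iota>0$ and $\delta_1\le\delta_0$ such that

$$\int_0^1\big(1-(1-x)^a\big)w_{\delta_1}(x)\,dx\ge a+2\iota\qquad\text{for }a\in[\eta,1-\eta].$$

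Let $K=\lceil1/\iota\rceil+2$. Let $\mathcal C(\sigma)$ be the event that, for all $t\in[\sigma+1,\sigma+K]$ and all $a\in[\eta,1-\eta]$,

$$\frac1c\sum_jw_{\delta_1}(t-s_j)\,\mathbf 1\{\xi_{jb}\le1-(1-t+s_j)^a\}\ge a+\iota .$$

This event depends only on the pairs $(s_j,\xi_{jb})$ with $s_j\in[\sigma,\sigma+K]$. Chernoff bounds on a fixed finite grid of rectangles show that it fails with probability at most $e^{-\gamma c}$, where $\gamma=\gamma(\eta)>0$.

Suppose that $\mathcal C(\sigma)$ occurs and $\Phi\ge\eta$ on $[\sigma,\sigma+K]$. By (15) and induction on $l$, we have $\Phi\ge\min(\eta+l\iota,1-\eta)$ on $[\sigma+l,\sigma+K]$. So $\sigma+K$ is high.

**Step 2: a missing block has made a short descent.** Take $\lfloor c\rfloor$ disjoint intervals of length $2c$ in $[-2c^2,0]$. In each of them, the event of Lemma C.1 and an event $\mathcal C$ in its second half together produce a high time. These pairs of events are independent, and each pair occurs with probability $1-o(1)$. So there is a high time in $[-2c^2,0]$, except with probability at most $e^{-c}$.

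Suppose that $b$ is missing at time 0, and let $\sigma\le0$ be the last high time. Put $N=\lceil1/\gamma\rceil$ and $T=NK$. If $\Phi\ge\eta$ on $[\sigma,\sigma+T]$, then $\sigma+T<0$, and the events $\mathcal C(\sigma+lK)$ for $0\le l<N$ all fail. For each fixed $\sigma$ these events are independent, so this has probability at most $e^{-c}$.

Otherwise, shift time so that $\sigma=0$. By (15) there is $T'=m\zeta\le T$ with $\Phi(T')\le\eta+\delta$. For $0\le k\le m$, let $\chi_k$ be the largest multiple of $\delta$ in $[0,1]$ that does not exceed $(\Phi(k\zeta)-\delta)^+$. Put $\chi=\chi_k$ on $[k\zeta,(k+1)\zeta)$ and $\chi=1-\eta$ on $[-1,0)$. Then $\chi\le\Phi$ on $[-1,T']$, and

$$\chi_{k+1}\ge\chi_k-\delta,\qquad\chi_m\le\eta.\tag{16}$$

The number of possible functions $\chi$ does not depend on $B$ or $c$.

For a fixed $\chi$ and $s_j\in[-1,T']$, let $\tau_j$ be the first time $t\le\min(T',s_j+1-\delta)$ at which the integral of $\chi/(1-x_j)$ reaches $E_{jb}$. Put $\tau_j=\infty$ if there is none. If $\chi\le\Phi$, then (15) shows that $j$ obtains $b$ no later than $\tau_j$. So the descent implies the event

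$$\mathcal D_\chi:\qquad\frac1c\sum_jw_\delta(k\zeta-s_j)\,\mathbf 1\{\tau_j\le k\zeta\}\le\chi_k+2\delta\quad\text{for all }k\le m\text{ with }\chi_k<1 .$$

**Step 3: the cost of a descent.** Fix $\chi$ satisfying (16), and condition on arrivals satisfying (A1). The $\tau_j$ are then independent, with laws $P_j$. Let $Q_j$ be the law of $\tau_j$ given $\mathcal D_\chi$. Relative entropy with respect to a product measure is superadditive, so

$$-\log P(\mathcal D_\chi)\ge\sum_j\mathrm{KL}(Q_j\,\|\,P_j).$$

The event $\mathcal D_\chi$ is preserved when any $\tau_j$ increases. Hence $dQ_j/dP_j$ is nondecreasing, and the hazard rate of $Q_j$ is that of $P_j$ times a function $g_j(t)\in[0,1]$. In these terms,

$$\mathrm{KL}(Q_j\,\|\,P_j)=\int_{s_j}^{\min(T',\,s_j+1-\delta)}Q_j(\tau_j>t)\,\frac{L(g_j\chi,\chi)}{1-x_j}\,dt .$$

We turn these laws into a plan on $[-1,T']$, whose initial time is $-1$. Number the arrivals after time $-1$ in order, so that $s_j=-1+j/c+o(1)$. Assign to $j$ the lines $t-x=s$ with $(j-1)/c<s+1\le j/c$. On them put $z=g_j(t)\chi(t)$ for $x\le1-\delta$, taking $g_j=1$ wherever it is undefined. Put $z=1$ where $x>1-\delta$ or $s\le-1$.

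At ages up to $1-\delta$, all hazard rates are at most $1/\delta$. So at those ages $h=Q_j(\tau_j\le t)+o(1)$ on the lines assigned to $j$, uniformly. This has two consequences.

- The cost of the plan, with $F$ replaced by $\chi$, is at most $-c^{-1}\log P(\mathcal D_\chi)+o(1)$.
- The function $F_\delta(t)=\int hw_\delta\,dx$ satisfies $F_\delta(k\zeta)\le\chi_k+3\delta$ for all $k\le m$. For $\chi_k<1$ this follows by taking expectations given $\mathcal D_\chi$, and for $\chi_k=1$ it is trivial.

Like $\Phi$, the function $F_\delta$ drops by at most $\delta$ in time $\zeta$. Since $h\le x$, we also have $F\le F_\delta+C\delta\log(1/\delta)$. Thus, on $[k\zeta,(k+1)\zeta)$ with $k<m$,

$$F-\chi\le(\chi_{k+1}-\chi_k+\delta)+C\delta\log(1/\delta).$$

The terms in parentheses are nonnegative by (16), and their sum is at most $1+m\delta$. So $\int_0^{T'}(F-\chi)^+\,dt\le CT\delta\log(1/\delta)$.

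By (3), restoring $F$ in the cost adds at most $CT\delta\log^2(1/\delta)$ on $[0,T']$. On $[-1,0]$ we have $F-\chi\le\eta$, and only the lines $s>-1$ matter, so it adds at most $\eta\int_0^1\log\frac1{1-y}\,dy=\eta$. Finally, $F(T')\le2\eta$ for small $\delta$. Lemma 5.1 gives

$$\theta\le-\frac1c\log P(\mathcal D_\chi)+C\eta\log(1/\eta)+CT\delta\log^2(1/\delta)+o(1).$$

Choose $\eta$ and then $\delta$ so that $P(\mathcal D_\chi)\le e^{-(\theta-\varepsilon/2)c}$. Sum over $\sigma$ and $\chi$, and recall that $\theta<1$. The probability that our working event holds and $b$ is missing is then $O(c^2)\,e^{-(\theta-\varepsilon/2)c}$. Markov's inequality completes the proof. ∎

## Appendix E. Proof of the Lower Bound in Theorem 5.1

Equation (14) gives no upper bound on (1) when the sender is very young or the receiver is very old. The following lemma handles both cases.

Let $\delta>0$ be small and put $\ell=c^{-9/10}$. For a time $\sigma$, call the peers with $\sigma<s_j\le\sigma+2\delta$ the *buffer* at $\sigma$. With a large constant $C_2$, put

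$$\Gamma_j=\begin{cases}c^{4/5},&s_j\le\sigma+6\ell,\\C_2\log\big(2/(s_j-\sigma)\big),&\text{otherwise.}\end{cases}$$

By (A1), the sum of $\Gamma_j$ over the buffer is at most $Cc\,\delta\log(1/\delta)$ for large $c$.

**Lemma E.1.** *Throughout, the following holds. Let $J\subseteq[\sigma,\sigma+1+\ell]$ be an interval of length at most 1, and let $b$ be a block. Suppose that*

- *no peer with $s_j>\sigma$ holds $b$ at the start of $J$;*
- *no peer with $s_j>\sigma+2\delta$ holds $b$ during $J$;*
- *each buffer peer has more than $\Gamma_j$ of its threshold $E_{jb}$ left at the start of $J$.*

*Then, during $J$, every holder $i$ of $b$ has $s_i\le\sigma+2\ell$ and $d_i\le\sigma+1+\ell+c^{-5/4}$. Moreover, $\int_J\Lambda_{jb}\le\Gamma_j$ for each buffer peer with $s_j>\sigma+2\ell$.*

*Proof.* Put $\omega=c^{-3/2}$. Mark all peers with $s_j\le\sigma$. During $J$, mark a further peer $j$ as soon as $r_j\le\omega$, or $r_j\le r_i+\omega$ for some marked peer $i$ that is present. Simultaneous markings are made one at a time.

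The peers marked initially have deadlines at most $\sigma+1+\ell$. By (11), the bound $\varphi'\le C$ and induction, the $k$th further peer has deadline at most $\sigma+1+\ell+Ck\omega$ from its marking onward. By (12), $d_j\ge s_j+1-C(\log c)/c$. So if $k\le c^{1/5}$, this peer has $s_j\le\sigma+2\ell$. Only $O(c^{1/10})$ peers arrive in $(\sigma,\sigma+2\ell]$, so $k$ stays below $c^{1/5}$. All marked peers therefore satisfy the two bounds claimed for holders.

It remains to show that all holders are marked. Suppose that this has been true so far, and let $j$ be an unmarked buffer peer. Then $r_j>\omega$, and every holder $i$ has $q_{ij}\ge r_j-r_i>\omega$. By (12) and (A1), at most $Cc^{1/4}$ peers have $|r_j-r_i|\le c^{-3/4}$. So (1) gives $\Lambda_{jb}\le Cc^{3/4}$.

If $s_j>\sigma+6\ell$, then (12) gives more. We have $r_j\ge(s_j-\sigma)/2$, and every holder has

$$q_{ij}\ge(s_j-\sigma)/2+(\sigma+2\ell-s_i).$$

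Summing over arrival intervals of length $\ell$, we get $\Lambda_{jb}\le C_2\log(2/(s_j-\sigma))$.

In both cases $\Lambda_{jb}\le\Gamma_j$. As $|J|\le1$, no unmarked peer reaches its threshold. ∎

Fix a plan with $F(T)=0$ and cost $I\le\theta+\varepsilon/4$. Necessarily $T\ge1$, and $z=0$ almost everywhere on the lines $s>T-1$. By stationarity we may count the missing blocks at time $T$.

**Step 1: a ceiling for the force.** Put $\beta_k=1+9\delta+(2/3)^k\log(1/\delta)$. Since $H(a)\le1+\frac23(a-1)$ for $a\ge1$,

$$H(\beta_k)\le\beta_{k+1}-3\delta.\tag{17}$$

Let $m=O(\log(1/\delta))$ be the first index with $\beta_m\le1+10\delta$, and let $t_0=-m-1$. Define $\beta(t)=\beta_k$ on $[t_0+k,t_0+k+1)$ for $0\le k\le m$, and $\beta=F+3\delta$ on $[0,T]$. Extend $z$ backwards by $z=1$ on $[-1,0)$ and $z=\beta$ on $[t_0,-1)$.

Fix a block $b$. For $s_j>t_0$, let $\tau_j$ be the first time $t\le\min(T,s_j+1-\delta)$ at which the integral of $\max(z,\beta)/(1-x_j)$ reaches $E_{jb}$. Put $\tau_j=\infty$ if there is none. For $s_j\le t_0$, put $\tau_j=-\infty$. Let

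$$\Psi(t)=\frac1c\sum_j\frac{\mathbf 1\{\tau_j\le t,\ \delta\le t-s_j\le1-\delta\}}{t-s_j},\qquad\sigma_1=t_0-2\delta,\qquad\sigma_2=T-1-\ell .$$

Let $\mathcal E_b$ be the event that the following four conditions hold.

1. $\tau_j>s_j+\delta$ whenever $s_j>t_0$, and $\tau_j=\infty$ whenever $s_j>\sigma_2$.
2. $\Psi\le\beta-2\delta$ on $[t_0,T]$.
3. In the buffer at $\sigma_1$, $E_{jb}>\Gamma_j+2\delta\beta_0$.
4. In the buffer at $\sigma_2$, $E_{jb}$ exceeds the whole integral defining $\tau_j$ by more than $\Gamma_j$.

Given the arrivals, the events $\mathcal E_b$ are independent and equally likely.

**Step 2: w.h.p., every block for which $\mathcal E_b$ occurs is missing at time $T$.** Apply Lemma E.1 at $\sigma_1$, with $J=[\sigma_1,t_0]$. At time $t_0$, no peer younger than $\delta$ holds $b$, and each such peer has more than $2\delta\beta_0$ of its threshold left.

We claim that two properties hold on $[t_0,T]$. No peer younger than $\delta$ holds $b$, and a peer of age at most $1-\delta$ holds $b$ only if $\tau_j\le t$. As long as they hold, (1), (14) and condition 2 give, for $x_j\le1-\delta$,

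$$\Lambda_{jb}\le\frac{\Psi+\delta/(1-\delta)+o(1)}{1-x_j}\le\frac\beta{1-x_j}.$$

Here every peer older than $1-\delta$ has been counted as a holder. By this bound, a peer with $s_j>t_0$ and age at most $1-\delta$ cannot reach its threshold before $\tau_j$, which exceeds $s_j+\delta$. An earlier peer cannot reach its threshold before age $\delta$, by the margin $2\delta\beta_0$. So there is no first violation, and the claim holds.

By the claim and conditions 1 and 4, Lemma E.1 applies at $\sigma_2$, with $J=[T-2\delta,T]$. Any holder of $b$ at time $T$ thus has deadline at most $T+c^{-5/4}$. By (11), it leaves by time $T+2c^{-5/4}$. In steady state departures occur at mean rate $c$, so w.h.p. nobody leaves in $[T,T+2c^{-5/4}]$. Hence $b$ has no holder at time $T$.

**Step 3: the probability of $\mathcal E_b$.** Given the arrivals, let $P$ be the law of the $\tau_j$ with $t_0<s_j\le T$. Let $Q$ be the product law under which the hazard rate of $\tau_j$ is $z/(1-x_j)$ when $x_j\ge\delta$ and $s_j\le\sigma_2$, and zero otherwise.

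Condition 1 holds $Q$-almost surely. By the Glivenko–Cantelli theorem for the points $(s_j,\tau_j)$, under $Q$ the function $\Psi$ converges uniformly in probability. Its limit is at most

- $\log(1/\delta)$ on $[t_0,t_0+1)$;
- $H(\beta_{k-1})$ on $[t_0+k,t_0+k+1)$, for $1\le k\le m$;
- $F$ on $[0,T]$.

By (17) the limit is at most $\beta-3\delta$. So, w.h.p. over the arrivals, the event $\mathcal A$ formed by conditions 1 and 2 has $Q(\mathcal A)=1-o(1)$.

We next bound $\mathrm{KL}(Q\,\|\,P)$. The ages below $\delta$ contribute at most $2\delta\beta_0$ for each peer. The peers with $\sigma_2<s_j\le T-1$ contribute $o(c)$ in total. For every other peer, the remaining ages contribute, almost surely,

$$\int Q(\tau_j>t)\,\frac{L(z,\beta)}{1-x_j}\,dt .$$

Here $L(z,\beta)$ is zero before time $-1$, at most $10\delta$ on $[-1,0)$, and at most $L(z,F)+3\delta$ on $[0,T]$. For $t\ge0$ we also have $Q(\tau_j>t)\le(1-h(t,x_j))/(1-\delta)$. By the law of large numbers for the arrivals, w.h.p.

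$$\frac1c\,\mathrm{KL}(Q\,\|\,P)\le\frac I{1-\delta}+C(T+m)\,\delta\log(1/\delta).$$

The data-processing inequality gives $-\log P(\mathcal A)\le\big(\mathrm{KL}(Q\,\|\,P)+\log2\big)/Q(\mathcal A)$. Given $\mathcal A$, lack of memory shows that conditions 3 and 4 hold with probability at least $\exp(-Cc\,\delta\log(1/\delta))$. For small $\delta$ we conclude that, w.h.p.,

$$P(\mathcal E_b\mid\text{arrivals})\ge e^{-(\theta+\varepsilon/2)c}.$$

If $Be^{-(\theta+\varepsilon)c}<1$, the lower bound in (4) is trivial. Otherwise, given the arrivals, the number of blocks for which $\mathcal E_b$ occurs is binomial with mean at least $e^{\varepsilon c/2}\cdot Be^{-(\theta+\varepsilon)c}$, which tends to infinity. Chebyshev's inequality and Step 2 complete the proof. ∎
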